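\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Round Complexity of Luby's Random-Priority MIS Algorithm\\ for Every Arboricity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Luby's algorithm for computing a maximal independent set (MIS), nodes repeatedly draw fresh random priorities and the local maxima join the MIS. The classical analysis gives $O(\log n)$ rounds with high probability. The sublogarithmic algorithms of Lenzen and Wattenhofer and of Barenboim et al.\ for trees, and their extension to bounded arboricity by Pemmaraju and Riaz, are built around this process. All of them, however, stop it early and finish by other means. This leaves open how fast Luby's algorithm itself is on sparse graphs.

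We determine its worst-case running time, with high probability and up to constant factors, for every number of nodes $n$ and every bound $\alpha$ on the arboricity. On trees it is $\Theta(\sqrt{\log n})$. For $2\le\alpha\le n$ it is
\[
\Theta\left(\frac{\log n}{\log(1+\log n/\log\alpha)}\right).
\]
Thus the unmodified algorithm is sublogarithmic in the worst case exactly when $\alpha=n^{o(1)}$. Its running time also jumps almost quadratically between arboricity one and two: it is $\Theta(\log n/\log\log n)$ on planar graphs, and even on graphs of treewidth two.

The upper bounds replace the classical count of surviving edges by counts of larger surviving subgraphs. On trees of maximum degree $\Delta$, this method also shows that each node is decided within $O(\log\Delta+\log(1/\varepsilon))$ rounds with probability at least $1-\varepsilon$.
\end{abstract}

\section{Introduction}
A \textit{maximal independent set (MIS)} of a graph is a set of pairwise nonadjacent nodes to which no further node can be added. Finding one is the basic symmetry breaking problem of distributed computing, and its standard solution is forty years old \cite{Luby,ABI}. In each iteration every active node draws a fresh random \textit{priority}. The nodes that beat all their active neighbors join the MIS, and they and their neighbors become inactive. This is Algorithm A of Luby \cite{Luby}, in the form given by M\'etivier et al.\ \cite{MRSZ}, and we call it \textit{Luby's algorithm}. An iteration removes at least half of the edges in expectation \cite{MRSZ}, so $O(\log n)$ iterations suffice on an $n$-node graph with high probability (whp). On general graphs little can be gained: Khoury and Schild \cite{KS26} recently proved that every algorithm in the $\mathcal{LOCAL}$ model needs $\Omega(\log n/\log\log n)$ rounds.

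Sparse graphs are different. Lenzen and Wattenhofer \cite{LW} computed an MIS of an unoriented tree in $O(\sqrt{\log n}\cdot\log\log n)$ rounds, and Barenboim et al.\ \cite{BEPS} reduced this to $O(\sqrt{\log n\log\log n})$. Lenzen and Wattenhofer asked about an extension to graphs of bounded \textit{arboricity}, the least number $\alpha$ of forests that cover the edges. Pemmaraju and Riaz \cite{PR} used read-$k$ inequalities to obtain the bound $O(\mathrm{poly}(\alpha)\sqrt{\log n\log\log n})$. Their approach was later refined and applied to ruling sets by Baumecker et al.\ \cite{BLMU}.

Luby's algorithm does most of the work in these MIS algorithms, but none of them lets it run to the end. The algorithm analyzed in \cite{PR}, for example, bars nodes of high degree from competing, sets aside nodes whose neighborhoods fall behind schedule, and passes what remains to other procedures. One would like to know whether these additions merely help the analysis. Is Luby's algorithm sublogarithmic on trees by itself? If so, is it equally fast on all graphs of bounded arboricity? To our knowledge, no bound better than $O(\log n)$ was known even for trees.

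There are two obstacles. First, a node that draws a high priority stops all its neighbors from joining. Unless nodes of high degree are barred, one random choice can therefore delay arbitrarily many nodes, and these can delay others in turn. Ghaffari \cite[Section 2]{Ghaffari} discusses this difficulty, which led him to design a different algorithm. Second, it is not enough to break the graph into small components. The process must also finish all of them, and edge halving gives a failure probability of $1/n$ only after $\Omega(\log n)$ iterations, however small the component.

This paper answers both questions with tight bounds. Luby's algorithm is sublogarithmic on trees, and indeed whenever $\alpha=n^{o(1)}$. But the dependencies that appear at arboricity two really do slow it down.

\subsection{Counting Surviving Subgraphs}
The classical analysis counts connected sets of two nodes. We count larger ones. Let $N[S]$ be the closed neighborhood of a connected set $S$. If all of $S$ survives an iteration, then the node $z$ of highest priority in $N[S]$ must lose to a node outside $N[S]$. This is unlikely unless adding $z$ to $S$ enlarges the neighborhood noticeably. If we weight each set by a high power of $|N[S]|$, then in the latter case $S$ weighs much less than $S\cup\{z\}$ and can be charged to it. Applied to sets of about $k$ nodes, this gives a potential that shrinks by a factor $\Omega(k)$ per iteration in expectation. No independence between nodes is needed.

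On trees, disjoint subtrees supply independence, and we can show that a connected set of $k$ non-leaves becomes less likely to survive by a factor $2^{\Omega(k)}$ per iteration. The main step is a second potential, which counts subtrees whose levels double in size.

\subsection{Our Results}
Logarithms are to base two. Define
\[
f(n,1)=\sqrt{\log n},\qquad f(n,\alpha)=\frac{\log n}{\log(1+\log n/\log\alpha)}\quad\text{for }2\le\alpha\le n .
\]

\begin{theorem}\label{thm:main}
Fix $c\ge1$. For all sufficiently large $n$ and all integers $1\le\alpha\le n$, the following hold, with implied constants independent of $n$ and $\alpha$.
\begin{enumerate}
\item[(a)] On every $n$-node graph of arboricity at most $\alpha$, Luby's algorithm terminates within $O(f(n,\alpha))$ iterations with probability at least $1-n^{-c}$.
\item[(b)] On some $n$-node graph of arboricity at most $\alpha$, it takes $\Omega(f(n,\alpha))$ iterations with probability at least $1-\exp(-n^{1/5})$. The graph is a tree for $\alpha=1$, and a planar graph of treewidth two for $\alpha=2$.
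\end{enumerate}
\end{theorem}

On trees, then, the unmodified process is faster than the bounds proved for its modifications in \cite{LW,BEPS}. On planar graphs, some modification is necessary to reach the bound of \cite{PR}. The theorem concerns Luby's algorithm and not the complexity of the MIS problem. Other algorithms, combined with degree reduction and a separate final phase, take $O(\log\alpha+\sqrt{\log n})$ rounds \cite{Ghaffari}, and $O(\sqrt{\log n/\log\log^*n})$ rounds on trees \cite{KS25}.

Our proof also gives a guarantee for individual nodes.

\begin{theorem}\label{thm:local}
Let $v$ be a node of a forest of maximum degree at most $\Delta$, where $\Delta\ge2$, and let $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, node $v$ is inactive after $O(\log\Delta+\log(1/\varepsilon))$ iterations of Luby's algorithm.
\end{theorem}

For comparison, Ghaffari \cite{Ghaffari} obtains this bound on all graphs for his own algorithm, and states the bound $O(\log^2\Delta+\log(1/\varepsilon))$ for Luby's.

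\section{Luby's Algorithm and Its Slow Instances}
We study exactly the following process.

\begin{framed}
\noindent\textbf{Algorithm 1:} \textsc{Luby}(Graph $G$)

\noindent Initially $I=\emptyset$ and all nodes are active. While some node is active:
\begin{enumerate}
\item Each active node draws an independent uniform priority from $[0,1]$.
\item Each active node whose priority exceeds those of all its active neighbors joins $I$.
\item The nodes that joined, and their neighbors, become inactive.
\end{enumerate}
\end{framed}

An iteration takes two communication rounds. Priorities of $O(\log n)$ bits produce no ties whp, so our upper bounds hold in the $\mathcal{CONGEST}$ model. \textit{Time $t$} means the end of iteration $t$, and $G_t$ is the graph induced by the nodes active at that time. A set \textit{survives} an iteration if all its nodes stay active. It is convenient to imagine that inactive nodes also draw priorities, which are ignored.

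Besides edge halving, we use two known inequalities. The first is the Chernoff bound $\Pr(X\ge x)\le2^{-x}$, valid for a sum $X$ of independent indicators and any $x\ge6\,\E X$ \cite[Theorem 4.4]{MU}. The second is the read-$k$ conjunction inequality.

\begin{theorem}[{\cite{Finner}; \cite[Theorem 1.2]{GLSS}}]\label{thm:readk}
Suppose that each of $m$ events has probability $p$ and is determined by a subset of a family of independent random variables, and that each variable lies in at most $k$ of these subsets. Then all $m$ events occur with probability at most $p^{m/k}$.
\end{theorem}

\subsection{Lower Bounds}
We construct small graphs on which a long execution has probability at least $n^{-1/4}$, and take many copies. Fischer and Noever \cite{FN} use this strategy, with layers of geometrically growing size, for the variant in which priorities are drawn only once.

\begin{lemma}\label{lem:lowsparse}
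For large $n$, there are an $n$-node tree and an $n$-node planar graph of treewidth two on which \textsc{Luby} takes $\Omega(\sqrt{\log n})$ and $\Omega(\log n/\log\log n)$ iterations, respectively, with probability at least $1-\exp(-n^{1/5})$.
\end{lemma}
\begin{proof}
A gadget has a hub $h$, a port adjacent to $h$, nodes $x_1,\dots,x_t$, and disjoint sets $Y_1,\dots,Y_t$ of $D$ nodes each. Every node of $Y_i$ is adjacent to exactly $h$ and $x_i$. The gadget has $N=2+t(D+1)$ nodes. Take $\lfloor\sqrt n\rfloor$ gadgets, add nodes to reach $n$, and connect the ports and the added nodes into one path. The result is a tree if $D=1$. If $D\ge2$, it is planar and has treewidth and arboricity two.

Fix a gadget and a node $y_i\in Y_i$ for each $i$. Let $A_s$ be the event that in iteration $s$ the three highest priorities in the gadget belong to $x_s,y_s,h$ in this order, and that for each $i>s$ some node of $Y_i$ beats $x_i$. Given the first condition, the other nodes are in uniformly random order. Hence
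\[
\Pr(A_s)\ge N^{-3}\left(\frac D{D+1}\right)^t\ge N^{-3}e^{-t/D}.
\]
Suppose that $h$ and all $x_i,Y_i$ with $i\ge s$ are active before iteration $s$, and that $A_s$ occurs. Then $h$ loses to $y_s$, which loses to $x_s$. All other neighbors of $h$ lose to $h$, and no $x_i$ with $i>s$ joins. So $h$ and all $x_i,Y_i$ with $i>s$ survive. By induction, $A_1\cap\dots\cap A_t$ keeps $h$ active until time $t$.

This intersection has probability at least $N^{-3t}e^{-t^2/D}$. That is at least $n^{-1/4}$ for large $n$, both when $D=1$ and $t=\lfloor\sqrt{\log n}/4\rfloor$, and when $D=t=\lfloor\log n/(32\log\log n)\rfloor$. The events for different gadgets are independent, so all of them fail with probability at most $\exp(-\lfloor\sqrt n\rfloor n^{-1/4})\le\exp(-n^{1/5})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Lemma \ref{lem:lowsparse} covers $\alpha=1$. It also covers $2\le\alpha\le2^{\sqrt{\log n}}$, where $f(n,\alpha)\le2\log n/\log\log n$. For larger $\alpha$ put
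\[
K=\left\lceil\frac{\log n}{\log\alpha}\right\rceil,\qquad t=\left\lfloor\frac{\log n}{8\log(4K)}\right\rfloor=\Omega(f(n,\alpha)).
\]
A gadget now consists of disjoint sets $X_i,Y_i$ for $1\le i\le t$, both of size $w_i=2^{\lfloor(t-i)/K\rfloor}$. Join $Y_i$ completely to $X_j$ for $j\ge i$ and to $Y_j$ for $j>i$. The set $V_s=\bigcup_{i\ge s}(X_i\cup Y_i)$ has at most $4Kw_s$ nodes. In particular, the gadget has at most $4K\alpha^{1/16}\le\min\{\alpha,\sqrt n\}$ nodes for large $n$, so its arboricity is at most $\alpha$.

With probability at least $(4K)^{-2}$, the highest priority in $V_s$ in iteration $s$ belongs to some $x\in X_s$ and the second highest to some $y\in Y_s$. Suppose this happens while $V_s$ is active and $Y_1,\dots,Y_{s-1}$ are inactive. Then $x$ joins, and every other node of $V_s$ loses to $x$ or $y$. So $Y_s$ becomes inactive and $V_{s+1}$ survives. The gadget therefore needs at least $t$ iterations with probability at least $(4K)^{-2t}\ge n^{-1/4}$. Take $\lfloor\sqrt n\rfloor$ disjoint gadgets, pad with isolated nodes, and conclude as before.
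\end{proof}

\section{Analysis of \textsc{Luby} on Graphs of Arboricity $\alpha$}
We show that a potential $\Xi$, which is at least one as long as some component has $k$ nodes, shrinks quickly. It has two parts. The first counts connected sets with small neighborhoods. The second measures the nodes of high degree, and only its analysis uses the arboricity.

\medskip\noindent\textbf{Notation:} Fix an integer $k\ge64$, and put $D=\alpha k^{12k}$ and $Q=2kD$. Degrees and neighborhoods refer to the current active graph. Let $s(S)=|N[S]|$, and write $S+z$ for $S\cup\{z\}$. A node is \textit{heavy} if its degree is at least $D$. A set $S$ is \textit{light} if it is connected and $s(S)\le Q$. Note that a connected set of at most $2k$ nodes, none of them heavy, is light. For $k\le j\le2k$ let
\[
\Phi_j=j!\sum_{S\text{ light},\ |S|=j}s(S)^{3k-j},
\]
and define
\[
\Phi=\sum_{j=k}^{2k-1}64^{-j}\Phi_j,\qquad
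\Psi=\sum_{v\text{ heavy}}\deg(v),\qquad
\Xi=\Phi+kQ^{3k-2}\Psi .
\]
A prime denotes the value after the next iteration, and expectations of primed quantities are conditioned on the current graph. Our goal is the following.

\begin{framed}
\noindent\textsc{Invariant}: In every iteration, $\E\,\Xi'\le(33/k)\,\Xi$.
\end{framed}

\subsection{Three Facts about Connected Sets}
The first fact extends a familiar estimate for single nodes (see \cite[Claim 2.1]{Ghaffari}). The second is a standard counting bound (compare \cite{FV}). The third lets us charge the largest sets in the potential to the smallest ones.

\begin{lemma}\label{lem:survive}
A nonempty active set $S$ survives an iteration with probability at most
\[
\sum_{z\in N[S]\setminus S}\left(\frac1{s(S)}-\frac1{s(S+z)}\right).
\]
\end{lemma}
\begin{proof}
If $S$ survives, the node $z$ of highest priority in $N[S]$ does not join. So $z\notin S$, and $z$ is not the highest in $N[S+z]$. The summand is the probability that $z$ is the highest in $N[S]$ but not in $N[S+z]$.
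\end{proof}

\begin{lemma}\label{lem:count}
A nonempty connected set $S_0$ is contained in at most $q^i/i!$ connected sets $S$ with $|S\setminus S_0|=i$ and $s(S)\le q$. In particular, each node lies in at most $Q^{j-1}/(j-1)!$ light sets of size $j$.
\end{lemma}
\begin{proof}
Fix an order of the nodes and start from $S_0$. Repeatedly take the first unexamined node outside the current set that is adjacent to it, ask whether it belongs to $S$, and add it if so. This finds $S$ after at most $q$ questions. The positions of the $i$ positive answers determine $S$.
\end{proof}

\begin{lemma}\label{lem:close}
$\Phi_{2k}\le64^k\Phi_k$.
\end{lemma}
\begin{proof}
Let $T$ be a light set of size $2k$. A walk around a spanning tree of $T$ lists all its nodes in a sequence of length $4k-2$. Cut the sequence into four pieces of length at most $k$. The closed neighborhood of some piece has at least $s(T)/4$ nodes. Extend this piece inside $T$ to a connected set $S$ of size $k$, and assign $T$ to $S$. Then $S$ is light and $s(T)\le4s(S)$. By Lemma \ref{lem:count}, at most $(4s(S))^k/k!$ sets are assigned to $S$. Therefore
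\[
\Phi_{2k}\le(2k)!\sum_{S\text{ light},\ |S|=k}\frac{(4s(S))^{2k}}{k!}=\binom{2k}{k}16^k\,\Phi_k\le64^k\Phi_k .\qedhere
\]
\end{proof}

\subsection{Proving the Invariant}
We bound the two parts of the potential in turn.

\begin{lemma}\label{lem:phi}
$\E\,\Phi'\le(32/k)\,\Phi+Q^{3k-2}\Psi$.
\end{lemma}
\begin{proof}
Fix $k\le j<2k$ and put $r=3k-j-1\ge k$. A set counted by $\Phi_j'$ was connected before the iteration and has survived, and its neighborhood has not grown. By Lemma \ref{lem:survive}, the sets that were already light contribute at most
\begin{equation}\label{eq:pairs}
j!\sum_{S\text{ light},\ |S|=j}\ \sum_{z\in N[S]\setminus S}s(S)^r\left(1-\frac{s(S)}{s(S+z)}\right)
\end{equation}
to $\E\,\Phi'_j$. We split this sum into two parts and then consider the remaining sets.

\medskip\noindent\textbf{Pairs with $S+z$ light.}
For $0\le x\le1$ we have $x^r(1-x)\le\frac1{r+1}(\frac r{r+1})^r\le\frac1{2k}$. So the summand in \eqref{eq:pairs} is at most $s(S+z)^r/(2k)$. Each set $S+z$ arises from at most $j+1$ pairs. These pairs thus contribute at most $\Phi_{j+1}/(2k)$.

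\medskip\noindent\textbf{Pairs with $S+z$ not light.}
Here $S+z$ contains a heavy node $v$. If $v\in S$, there are at most $Q$ choices of $z$ for each $S$. If $v=z$, then $S$ contains a neighbor of $v$. By Lemma \ref{lem:count}, the number of pairs is at most
\[
\sum_{v\text{ heavy}}(Q+\deg(v))\frac{Q^{j-1}}{(j-1)!}\le(2k+1)\,\Psi\,\frac{Q^{j-1}}{(j-1)!}.
\]
Each contributes at most $j!\,Q^r$, for a total of at most $j(2k+1)Q^{3k-2}\Psi$.

\medskip\noindent\textbf{Sets that have just become light.}
Such a set contains one of the at most $\Psi/D$ nodes that were heavy before the iteration. By Lemma \ref{lem:count}, applied to the new graph, these sets contribute at most $(\Psi/D)\,jQ^{3k-1}=2kj\,Q^{3k-2}\Psi$.

\medskip
Altogether, $\E\,\Phi'_j\le\Phi_{j+1}/(2k)+j(4k+1)Q^{3k-2}\Psi$. Multiply by $64^{-j}$ and sum over $k\le j<2k$. Lemma \ref{lem:close} gives $\sum_j64^{-j}\Phi_{j+1}\le64\,\Phi$, and $\sum_j64^{-j}j(4k+1)\le10k^3\,64^{-k}\le1$.
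\end{proof}

\begin{lemma}\label{lem:psi}
$\E\,\Psi'\le(2/k)\,\Psi+\Phi/(k^2Q^{3k-2})$.
\end{lemma}
\begin{proof}
Let $R$ be the set of nodes of degree at least $D/k$. Apply Lemma \ref{lem:survive} to each heavy node $v$, using $s(\{v,z\})\le\deg(v)+\deg(z)$ for its neighbors $z$. This gives
\[
\E\,\Psi'\le\sum_{v\text{ heavy}}\ \sum_{z\sim v}\frac{\deg(z)}{\deg(v)+\deg(z)}\le\frac\Psi k+2\alpha|R| ,
\]
because terms with $z\notin R$ are at most $1/k$, and $R$ spans at most $\alpha|R|$ edges.

At most $\Psi/D$ nodes are heavy, and at most $2k\Psi/D$ nodes have $D/(2k)$ or more heavy neighbors. Together they contribute at most $2\alpha(2k+1)\Psi/D\le\Psi/k$ to $2\alpha|R|$.

Let $R_0$ consist of the other nodes of $R$. Each $u\in R_0$ has at least $D/(2k)$ neighbors that are not heavy. Any $k-1$ of them form with $u$ a light set $S$ with $s(S)\ge D/k$. There are at least $(D/(2k^2))^{k-1}$ choices, and each set arises from at most $k\le k!$ nodes $u$. Since $D/(2k^2)=Q/(4k^3)$ and $k\ge64$,
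\[
\Phi\ge64^{-k}\Phi_k\ge64^{-k}|R_0|\left(\frac Q{4k^3}\right)^{3k-1}\ge k^{-11k}|R_0|\,Q^{3k-1}.
\]
As $Q=2\alpha k^{12k+1}$, it follows that $2\alpha|R_0|\le\Phi/(k^2Q^{3k-2})$.
\end{proof}

The two lemmas give $\E\,\Xi'\le(33/k)\Phi+3Q^{3k-2}\Psi\le(33/k)\,\Xi$, which is the \textsc{Invariant}.

\subsection{Finishing Up}
\begin{theorem}\label{thm:components}
Let $G$ have $n$ nodes and arboricity at most $\alpha$, and let $k\ge64$. The probability that $G_t$ has a component with at least $k$ nodes is at most $n^2\,(2\alpha k^{12k+1})^{3k}\,(33/k)^t$.
\end{theorem}
\begin{proof}
Initially $\Phi_j\le njQ^{3k-1}$ by Lemma \ref{lem:count}, and $\Psi\le n^2$. So $\Xi\le n^2Q^{3k}$. A component with at least $k$ nodes contains a heavy node or a light set of size $k$, and either one makes $\Xi\ge1$. Apply the \textsc{Invariant} $t$ times, and then Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) for $\alpha\ge2$]
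Let $k=\lfloor(\log n/\log\alpha)^{1/3}\rfloor$. If $k<33^2$, then $f(n,\alpha)=\Theta(\log n)$ and edge halving suffices. Otherwise $33/k\le k^{-1/2}$, and $3k\log Q=O(k\log\alpha+k^2\log k)=O(\log n)$. By Theorem \ref{thm:components}, after $O(\log n/\log k)=O(f(n,\alpha))$ iterations all components have fewer than $k$ nodes, with probability at least $1-n^{-c}$. In every iteration the highest node of each component joins. So $k$ further iterations empty the graph, and $k\le(\log n)^{1/3}=O(f(n,\alpha))$.
\end{proof}

\section{Analysis of \textsc{Luby} on Trees}
The proof has three steps. We first show that $O(\sqrt{\log n})$ iterations reduce the maximum degree to $2^{O(\sqrt{\log n})}$. We then prove Theorem \ref{thm:local}, in a slightly stronger form. Finally, we apply that result independently to the subtrees attached to a connected set of about $\sqrt{\log n}$ nodes.

\medskip\noindent\textbf{Notation:} In this section $G$ is a forest with at most $n$ nodes, $n$ is large, and $k=\lceil\sqrt{\log n}\rceil\ge16$. For the analysis only, each tree is rooted. Let $d_t(u)$ be the number of active children of $u$ at time $t$. We omit $t$ when it is the current time.

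\begin{lemma}\label{lem:kill}
Let $m$ be a positive integer. Suppose an active node $u$ has at least $a>0$ active children $w$ with $d(w)<m$. Then the probability that no child of $u$ joins in the next iteration is at most $m/(a+m)$. Given the current graph, these events are independent for distinct nodes $u$ of the same depth.
\end{lemma}
\begin{proof}
Let $A$ be the set of these children. A node $w\in A$ beats $u$, the rest of $A$, and its own active children with probability $1/(|A|+1+d(w))\ge1/(|A|+m)$. These $|A|$ events are disjoint, and each makes a child join. Whether a child of $u$ joins depends only on priorities in the subtree of $u$, which gives the independence.
\end{proof}

\subsection{Eliminating Very High Degrees}
As in the analysis of Lenzen and Wattenhofer \cite{LW}, we argue that a node can keep a high degree only if a very large tree once hung below it. We trace this tree backwards in time. To lose only a constant factor in its arity per step, we sometimes give up a level in exchange for much higher degrees at its leaves.

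\begin{lemma}\label{lem:degree}
For every fixed $c$ there is $T=O(k)$ such that, with probability at least $1-n^{-c}$, the maximum degree of $G_T$ is at most $2^{44k}$.
\end{lemma}
\begin{proof}
Let $a$ and $z\ge16$ be powers of two with $a2^z\le n$. Call an active node $u$ \textit{$(a,z)$-exposed} if $d(u)\ge a2^z$ and fewer than $a2^{z-1}$ of its active children $w$ have $d(w)\ge a2^{z/2}$. By Lemma \ref{lem:kill}, an exposed node survives an iteration with probability at most $2^{1-z/2}\le2^{-z/4}/6$.

Let $C$ be a large integer depending on $c$. With probability at least $1-n^{-c}$, the following hold for all nodes $v$, all times $t\le n$, and all such $a,z$.
\begin{enumerate}
\item[(i)] At most $\max\{2^{-4z}d_t(v),2^k\}$ children of $v$ are $(a,z)$-exposed at all the times $t,\dots,t+16$.
\item[(ii)] Node $v$ fails to be $(a,z)$-exposed at one or more of the times $t,\dots,t+\lceil Ck^2/z\rceil$.
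\end{enumerate}
For (i), let $N_i$ count the children exposed at all the times $t,\dots,t+i$. By Lemma \ref{lem:kill} and the Chernoff bound, $N_{i+1}\le\max\{2^{-z/4}N_i,2^k\}$ except with probability $2^{-2^k}=n^{-\omega(1)}$. Apply this sixteen times. Statement (ii) fails with probability at most $2^{-Ck^2/4}\le n^{-C/4}$. A union bound over the $O(n^4)$ choices gives the assertion. From now on assume (i) and (ii).

A \textit{$(j,a,z)$-witness} at time $t$ is a complete $a$-ary subtree of $G_t$ of height $j$, with edges leading from parents to children, whose leaves $u$ all have $d_t(u)\ge a2^z$.

\medskip\noindent\textbf{Claim:} \textit{Suppose there is a $(j,a,z)$-witness at time $t\le n$, with $a\ge2^{2k}$. Let $\ell=16$ if $j\ge1$ and $\ell=\lceil Ck^2/z\rceil$ if $j=0$, and suppose $t\ge\ell$. Then at time $t-\ell$ there is a $(j+1,\,a/2^8,\,\max\{z/2,16\})$-witness, or else $j\ge1$ and there is a $(j-1,\,a/2^8,\,4z)$-witness.}

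\medskip
To see this, color each leaf according to whether it is $(a,z)$-exposed at time $t-\ell$. Taking majorities from the leaves upwards gives a complete $(a/2)$-ary subtree of height $j$ whose leaves have the same color.

If these leaves are not exposed, then at time $t-\ell$ each has at least $a2^{z-1}$ active children $w$ with $d_{t-\ell}(w)\ge a2^{z/2}=(a/2^8)\,2^{z/2+8}$. Adding these children and pruning gives the first witness.

If they are exposed, they remain so until time $t$, since they keep $a2^z$ active children and no degree increases. By (ii), $j\ge1$. Each of their parents $v$ has $a/2>2^k$ such children, so (i) gives $d_{t-\ell}(v)\ge(a/2)\,2^{4z}$. Deleting the leaves and pruning gives the second witness. This proves the claim.

\medskip
Let $T=(80+2C)k$, and suppose that an active node has at least $2^{44k}$ active children at time $T$. It is a $(0,2^{42k},z_0)$-witness, where $z_0$ is the power of two in $[k,2k)$. We apply the claim $5k$ times. The arity stays at least $2^{2k}$ throughout. After $x$ steps that add a level and $y$ steps that remove one, we have
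\[
j=x-y,\qquad z\ge k\,2^{2y-x}.
\]
A step that starts at height zero has $x=y$ and so $z\ge k2^y$, and distinct such steps have distinct values of $y$. All steps together therefore go back at most $16\cdot5k+\sum_{y\ge0}Ck/2^y=T$ iterations, so they can all be carried out.

At the end, $z\le\log n\le k^2$ implies $2y-x\le\log k\le k$. Since $x+y=5k$, we get $y\le2k$ and $j\ge k$. The final witness has at least $2^{2k^2}>n$ leaves, a contradiction. Hence all active nodes have fewer than $2^{44k}$ active children at time $T$.
\end{proof}

\subsection{Counting Bushes}
The \textit{pinned process} on a rooted tree is \textsc{Luby} with one change: the root never joins. The root still draws priorities, which its children must beat, and it still becomes inactive when a child joins. Lemma \ref{lem:kill} holds for this process with the same proof. Put $\gamma=2^{-12}$.

\begin{lemma}\label{lem:bush}
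In the pinned process on a tree of maximum degree at most $\Delta$, a given node $v$ is active and has $d_t(v)\ge8$ at time $t$ with probability at most $2\Delta^8(1-\gamma)^t$.
\end{lemma}
\begin{proof}
Measure depth from $v$. A \textit{$j$-bush} is a subtree of active nodes with top node $v$ such that
\begin{itemize}
\item it has exactly $2^i$ internal nodes at depth $i$ for $0\le i\le j$, and none deeper;
\item each internal node $u$ has exactly four children in the bush, and $d(u)\ge8$.
\end{itemize}
Let $Z_j$ be the number of $j$-bushes, and define
\[
y_j=Z_j^{1/2^j},\qquad U=\sum_{j\ge0}2^{-j}y_j .
\]
At each of the fewer than $2^{j+1}$ internal nodes, there are at most $2^4\binom\Delta4\le\Delta^4$ ways to choose four children and decide which are internal. So $y_j\le\Delta^8$ and $U\le2\Delta^8$. If $v$ is active and $d(v)\ge8$, then $U\ge y_0\ge1$. Otherwise $U$ is zero and stays zero. By Markov's inequality, it suffices to prove $\E\,U'\le(1-\gamma)U$ when $y_0\ge1$.

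Fix $j$, put $L=2^j$ and $Z_{-1}=y_{-1}=1$, and let $Y_j=\max\{y_{j-1},y_j,y_{j+1}\}$. A \textit{frame} $F$ is a $(j-1)$-bush together with a set $P$ of $L$ of its $2L$ nodes at depth $j$, each with $d(u)\ge8$. For $j=0$ there is a single frame, with $P=\{v\}$. There are at most $4^LZ_{j-1}$ frames, and
\[
Z_j=\sum_FW(F),\qquad\text{where }W(F)=\prod_{u\in P}\binom{d(u)}4 .
\]
For $u\in P$, let $m(u)$ be the least integer $m$ such that at least half of the active children $w$ of $u$ have $d(w)<m$. Then more than half have $d(w)\ge m(u)-1$. Set
\[
M(F)=\prod_{u\in P}m(u),\qquad q(F)=\prod_{u\in P}\left(1+\frac{d(u)}{2m(u)}\right)^{-1}.
\]
A bush present after the iteration was present before it, and its set $P$ has survived. By Lemma \ref{lem:kill},
\begin{equation}\label{eq:bush}
\E\,Z_j'\le\sum_FW(F)\,q(F).
\end{equation}

\noindent\textbf{Claim:} \textit{For $K=2^{11}$ we have $\sum_FW(F)\,q(F)^K\le(Y_j/16)^L$.}

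\medskip
Call $F$ \textit{poor} if at least $L/2$ nodes of $P$ have $m(u)\le8$, and \textit{rich} otherwise. A poor frame has $q(F)^K\le(2/3)^{KL/2}\le32^{-L}$. So poor frames contribute at most $(Y_j/32)^L$.

A rich frame extends to many $(j+1)$-bushes, as follows. Let $P^*$ consist of the $\lceil L/2\rceil$ nodes of $P$ with the largest values $m(u)$. These values are all at least nine. For $u\in P\setminus P^*$, choose any four active children. For $u\in P^*$, choose four active children $w$ with $d(w)\ge m(u)-1$. This can be done in at least $(d(u)/8)^4\ge8^{-4}\binom{d(u)}4$ ways.

Now make the $2L$ chosen children of $P^*$ internal. (If $L=1$, use two of the four.) Each such child of $u$ has at least eight active children, and four of them can be chosen in at least $(m(u)/8)^4$ ways. Because $P^*$ holds the largest values, the product of these $2L$ factors is at least $8^{-8L}M(F)^8$. Different frames give different bushes, so
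\begin{equation}\label{eq:rich}
\sum_{F\text{ rich}}W(F)\,M(F)^8\le2^{36L}Z_{j+1}.
\end{equation}

Next, $(1+x)^{-K}\le1/(Kx)$ for $x>0$, and $\prod_{u\in P}d(u)\ge W(F)^{1/4}$. Hence
\[
W(F)\,q(F)^K\le(2/K)^L\,W(F)^{3/4}M(F)=(2/K)^L\,W(F)^{5/8}\left(W(F)M(F)^8\right)^{1/8}1^{1/4}.
\]
H\"older's inequality, \eqref{eq:rich}, and the bound on the number of frames give
\[
\sum_{F\text{ rich}}W(F)\,q(F)^K\le(2/K)^L\,Z_j^{5/8}\left(2^{36L}Z_{j+1}\right)^{1/8}\left(4^LZ_{j-1}\right)^{1/4}\le(64Y_j/K)^L .
\]
The last step uses $Z_j\le Y_j^L$, $Z_{j+1}\le Y_j^{2L}$ and $Z_{j-1}\le Y_j^{L/2}$. Poor and rich frames together contribute at most $2(Y_j/32)^L\le(Y_j/16)^L$. This proves the claim.

\medskip
By H\"older's inequality again, the right side of \eqref{eq:bush} is at most $Z_j^{1-1/K}(Y_j/16)^{L/K}$. Jensen's inequality and the weighted inequality of arithmetic and geometric means now give
\[
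\E\,y_j'\le(\E\,Z'_j)^{1/L}\le y_j^{1-1/K}\left(\frac{Y_j}{16}\right)^{1/K}\le\left(1-\frac1K\right)y_j+\frac{Y_j}{16K}.
\]
Since $y_{-1}\le y_0$, we have $\sum_j2^{-j}Y_j\le(\frac12+1+2)U$. Thus $\E\,U'\le(1-\frac1{2K})U=(1-\gamma)U$.
\end{proof}

\begin{lemma}\label{lem:pinned}
In the pinned process on a tree of maximum degree at most $\Delta$, the root is active and has an active child at time $2t$ with probability at most $3\Delta^9(1-\gamma)^t$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:bush}, except with probability $2\Delta^9(1-\gamma)^t$, every active child $w$ of the root has $d_t(w)<8$. From then on, by Lemma \ref{lem:kill}, each iteration that starts with an active root and an active child eliminates the root with probability at least $1/9$. Finally, $(8/9)^t\le(1-\gamma)^t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Root the tree of $v$ at $v$. With the same priorities, \textsc{Luby} agrees with the pinned process as long as $v$ stays active in \textsc{Luby}. An active node with no active neighbor joins in the next iteration. So $v$ is active at time $2t+1$ with probability at most $3\Delta^9(1-\gamma)^t$.
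\end{proof}

\subsection{Finishing Up}
\begin{lemma}\label{lem:finish}
Fix $c$ and let $\Delta\ge2$. On a forest with at most $n$ nodes and maximum degree at most $\Delta$, \textsc{Luby} terminates within $O(\log\Delta+k)$ iterations with probability at least $1-n^{-c}$.
\end{lemma}
\begin{proof}
Call an active node \textit{inner} if it has at least two active neighbors. A component with an inner node loses one in every iteration, because its highest node is inner or adjacent to an inner node. A component with no inner node disappears in one iteration. So a component with fewer than $k$ inner nodes disappears within $k$ iterations.

The inner nodes of a component form a connected set. It therefore suffices to rule out a connected set $S$ of $k$ nodes that are all inner at time $3t$, for some $t=O(\log\Delta+k)$. There are at most $n\Delta^{2k}$ candidates, since each is the node set of a closed walk of length $2k-2$. Fix one.

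Delete the edges inside $S$, and for $u\in S$ let $T_u$ be the resulting component of $u$, rooted at $u$. Run the pinned process on each $T_u$, with the same priorities as \textsc{Luby}. The trees are disjoint, so these processes are independent. As long as all of $S$ stays active in \textsc{Luby}, no node of $S$ has joined, and they agree with \textsc{Luby}. Let $R$ be the set of roots that, in their pinned processes, are active and have an active child at time $2t$. Take $t$ large enough that $p=3\Delta^9(1-\gamma)^t\le1$. By Lemma \ref{lem:pinned},
\[
\Pr(|R|\ge k/20)\le2^kp^{k/20}.
\]

Now condition on an outcome of the first $2t$ iterations in which $S$ stays active and $|R|<k/20$. We may assume that every leaf of $G[S]$ is in $R$, since otherwise that leaf is not inner. So $G[S]$ has $\lambda<k/20$ leaves. Its nodes of degree at least three satisfy $\sum(\deg_S(u)-2)=\lambda-2$, so they and their neighbors in $S$ number at most $4\lambda$. Remove all these nodes and $R$ from $S$, and call the rest $X$. Then $|X|\ge3k/4$.

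\medskip\noindent\textbf{Read-$3$ family.}
While $S$ stays active, each $u\in X$ has exactly two active neighbors. Both lie in $S$ and have degree at most two in $G[S]$. For $S$ to survive an iteration, every $u\in X$ must lose to one of them. Each of these events has probability $2/3$, and each priority is read by at most three of them. By Theorem \ref{thm:readk}, $S$ survives each further iteration with conditional probability at most $(2/3)^{k/4}$.

\medskip
The total failure probability is thus at most
\[
n\Delta^{2k}\left(2^kp^{k/20}+(2/3)^{kt/4}\right).
\]
Since $n\le2^{k^2}$, this is at most $n^{-c}$ when $t$ is a sufficiently large constant multiple of $\log\Delta+k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) for $\alpha=1$]
Apply Lemma \ref{lem:degree}, and then apply Lemma \ref{lem:finish} to $G_T$ with $\Delta=2^{44k}$, using $c+1$ in place of $c$ both times. With probability at least $1-n^{-c}$, the total number of iterations is $O(k)=O(\sqrt{\log n})$.
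\end{proof}

\end{document}
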